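\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\Ai}{\mathrm{Ai}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{On the $n^{2/3}$ Limit of Spherical Signaling for the Amplitude Constrained Vector Gaussian Wiretap~Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the $n$-dimensional Gaussian wiretap channel with amplitude constraint $\sfR$, the uniform input on one sphere is known to be optimal up to a radius of order $\sqrt n$. This paper determines how far that result extends if a vanishing loss and any fixed number $K$ of concentric spheres are allowed. For fixed noise variances $\sigma_1^2<\sigma_2^2$ and $n\to\infty$, the best $K$-sphere input is within $o(1)$ nats of the secrecy-capacity if and only if $\sfR=o(n^{2/3})$, whatever the value of $K$. The converse follows from a non-asymptotic lower bound on the loss. For $\sqrt n\ll\sfR\ll n^{2/3}$, the outer sphere loses $\exp(-(2+o(1))\sigma_1^2\sigma_2^4n^4/\sfR^6)$ nats. The secrecy-capacity is expressed through a scalar problem to within $o(1)$, uniformly in $\sfR$. For $\sfR\gg n^{2/3}$, the rescaled distance of the optimal input from the boundary has a squared Airy limit law. If $\sigma_2$ grows with $n$, the threshold becomes $\min\{(n\sigma_2)^{2/3},n\}$.
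\end{abstract}

\section{Introduction}
Let a legitimate receiver and an eavesdropper observe, respectively,
\begin{align}
\bfY_1&=\bfX+\sigma_1\bfZ_1,\\
\bfY_2&=\bfX+\sigma_2\bfZ_2,
\end{align}
where $0<\sigma_1<\sigma_2$ and $\bfZ_1,\bfZ_2$ are standard Gaussian vectors in $\bbR^n$, independent of the input $\bfX$. The secrecy rate of $\bfX$, and the secrecy-capacity under the amplitude constraint $\sfR$, are
\begin{align}
F(\bfX)&=I(\bfX;\bfY_1)-I(\bfX;\bfY_2),\\
C_s&=\max_{\|\bfX\|\le\sfR}F(\bfX).
\end{align}
The uniform input on the sphere of radius $r$ has secrecy rate
\begin{equation}\label{eq:S}
S_n(r)=\frac{r^2}{2}\int_{\sigma_1^2}^{\sigma_2^2}
\frac{1-\bbE\big[\mathsf h_{\frac n2}^2\big(\frac rs\|r\bfe_1+\sqrt s\bfZ\|\big)\big]}{s^2}\,\rmd s,
\end{equation}
where $\mathsf h_\nu=\mathsf I_\nu/\mathsf I_{\nu-1}$ is a ratio of modified Bessel functions. Favano, Barletta and Dytso \cite{FBD22,FBD23} showed that $C_s=S_n(\sfR)$ precisely when $\sfR\le\bar\sfR_n$, for a radius $\bar\sfR_n$ of order $\sqrt n$. Their proof used a sign-change assumption, which has since been verified \cite{LXX}.

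Exact optimality cannot be pushed past $\bar\sfR_n$, but two natural improvements remain. One may accept an error that vanishes as $n$ grows, and one may add a mass at the origin or a few more spheres. We show that, for fixed noise variances, the first relaxation extends the formula $S_n(\sfR)$ to all $\sfR=o(n^{2/3})$ and no further. The second does not move this threshold. We also find the term that must be added to $S_n(\sfR)$ at larger amplitudes.

\subsection{Notation}
Rates are in nats per use of the whole $n$-dimensional channel; they are not divided by $n$. We put $s_k=\sigma_k^2$, $\theta=1-s_1/s_2$ and $L=\log(\sigma_2/\sigma_1)$. The variables $Z\in\bbR$ and $\bfZ\in\bbR^n$ are standard Gaussian, $\bfU$ is uniform on the unit sphere, and each is independent of everything else. The first coordinate vector is $\bfe_1$. Relative entropy is $\sfD$, and $J=\int\|\nabla p\|^2/p$ is the Fisher information of a variable with density $p$. For a bounded real variable $T$, let
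\begin{equation}
i(T;s)=I(T;T+\sqrt sZ).
\end{equation}
By the I-MMSE relationship \cite{GSV}, $i(T;s)$ is concave in $1/s$, and for $s\le s'$
\begin{equation}\label{eq:snr}
\frac{s}{s'}\,i(T;s)\le i(T;s'),\quad
i(T;s)-i(T;s')\le\frac12\log\frac{s'}{s}.
\end{equation}

\subsection{Literature Review}
The secrecy-capacity of degraded channels is due to Wyner \cite{Wyner}, and the power constrained Gaussian case was solved in \cite{LH}. Under an amplitude constraint, the optimal input is discrete for $n=1$ \cite{OEU}, and in general it is isotropic and lies on finitely many shells \cite{DEPPS}. The point-to-point analogue of $\bar\sfR_n$ was found in \cite{DAPS}.

The work closest to ours is \cite{FBD22,FBD23,LXX}. The limit of $C_s/n$ for $\sfR=c\sqrt n$ inside the small amplitude regime is computed in \cite{FBD23}. Liu, Xu and Xu \cite{LXX} proved that a mixture of the origin and the outer sphere is optimal immediately above $\bar\sfR_n$, and they expanded its gain near that point for fixed $n$. For $\sfR=c\sqrt n$ with $c$ fixed, the density ratio bound of \cite{ML} implies that the sphere loses only $O(1)$ nats. None of these results locates the amplitude at which the loss stops vanishing. The support size of nearly optimal inputs has been studied for the scalar point-to-point channel in \cite{BD26}.

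Our limiting problem is an optical intensity wiretap channel with a price on the mean intensity. See \cite{SR} for such channels, and \cite{LMW,Li} for the point-to-point version at low intensity. At large amplitude we use the prior of least Fisher information on a ball, which is familiar from Bickel's work on the bounded normal mean \cite{Bickel}.

\section{Assumptions and Motivations}

\subsection{Assumptions}\label{sec:assume}
Two numbers $0<\sigma_1<\sigma_*<\infty$ are fixed throughout, and
\begin{equation}\label{eq:assume}
\sigma_2\in[\sigma_*,\infty].
\end{equation}
The value $\sigma_2=\infty$ stands for the point-to-point channel, in which all eavesdropper terms are zero. In limits as $n\to\infty$, the amplitude $\sfR$ depends on $n$, and so may $\sigma_2$ unless it is declared fixed. No sign-change assumption is used.

\subsection{Inputs with Few Shells}
\begin{definition}
For $K\ge1$, let $C_{s,K}$ be the supremum of $F(\bfX)$ over all inputs whose norm takes at most $K$ values, all in $[0,\sfR]$.
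\end{definition}
The radii, their probabilities and the law on each shell are free. Clearly $S_n(\sfR)\le C_{s,K}\le C_s\le G_n(\sfR)$, where
\begin{equation}
G_n(r)=\frac n2\log\frac{1+r^2/(ns_1)}{1+r^2/(ns_2)}
\end{equation}
is the secrecy-capacity under $\bbE\|\bfX\|^2\le r^2$. The loss $C_s-C_{s,K}$ will be controlled by the slope
\begin{equation}\label{eq:lambda}
\lambda=G_n'(\sfR)=\frac{\theta n\sfR}{(\sfR^2+ns_1)\big(1+\frac{\sfR^2}{ns_2}\big)}.
\end{equation}

\subsection{Connection to the Point-to-Point Channel}
It was observed in \cite{FBD22} that the wiretap problem contains the point-to-point problem, and that $\bar\sfR_n$ has order $\sqrt n$ in both. The two problems separate once a vanishing loss is allowed, for the following reason. To send information through $\|\bfX\|$, the transmitter must move inward, and it pays about $\lambda$ nats per unit of distance. This is worthwhile only when $\lambda$ is bounded. For $\sfR\gg\sqrt n$ and no eavesdropper, $\lambda\sim n/\sfR$. With a fixed eavesdropper, both receivers lose $n/\sfR$ to first order, and only $\lambda\sim(s_2-s_1)n^2/\sfR^3$ remains.

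\section{Main Results}

\subsection{Characterizing the Range of Few-Shell Inputs}
The main result is a lower bound on the loss, together with an upper bound that has the same quadratic dependence on $\lambda$ in the exponent.

\begin{theorem}\label{thm:main}
There is a constant $A$, depending only on $\sigma_1$ and $\sigma_*$, such that the following holds for all $n,K\ge1$ and $\sigma_2\in[\sigma_*,\infty]$. If $\sfR\ge A\max\{\sqrt n,K^2(1+\lambda)\}$, then
\begin{equation}\label{eq:lower}
C_s-C_{s,K}\ge\exp\big(-AK^3(1+\lambda^2)\big).
\end{equation}
For every $\sfR$ with $\sigma_1\lambda\ge4$,
\begin{equation}\label{eq:upper}
C_s-S_n(\sfR)\le3\exp(-\sigma_1^2\lambda^2/8).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Fix $K$, let $n\to\infty$ under \eqref{eq:assume}, and put
\begin{equation}
\tilde\sfR_n=\min\{(n\sigma_2)^{2/3},n\}.
\end{equation}
The statements $C_s-S_n(\sfR)\to0$, $C_s-C_{s,K}\to0$ and $\sfR/\tilde\sfR_n\to0$ are equivalent.
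\end{corollary}
\begin{IEEEproof}
Both results are proved in Section~\ref{sec:main}.
\end{IEEEproof}

The threshold is thus $n^{2/3}$ for a fixed eavesdropper and $n$ for the point-to-point channel. Every intermediate power occurs when $\sigma_2$ is a suitable power of $n$.

\begin{rem}
For fixed $\sigma_2<\infty$ we have $\lambda\le(s_2-s_1)n^2/\sfR^3$. Hence \eqref{eq:lower} also shows that the number of shells of the optimal input is at least a constant multiple of $\min\{\sfR^2/n,\sqrt\sfR\}$, uniformly in $n$.
\end{rem}

\subsection{Large $n$ Asymptotics of the Loss}
Between the scales $\sqrt n$ and $\tilde\sfR_n$, the exponent of the loss of the outer sphere can be found exactly.

\begin{theorem}\label{thm:exponent}
Let $n\to\infty$ under \eqref{eq:assume}, with $\sfR/\sqrt n\to\infty$ and $\sfR/\tilde\sfR_n\to0$. Then
\begin{equation}\label{eq:exponent}
\log\frac1{C_s-S_n(\sfR)}\sim
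\frac{2\sigma_1^2n^2}{\sfR^2\big(1+\frac{\sfR^2}{n\sigma_2^2}\big)^2}.
\end{equation}
For fixed $\sigma_2<\infty$, the right side is asymptotic to $2\sigma_1^2\sigma_2^4n^4/\sfR^6$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:exponent}.
\end{IEEEproof}

\subsection{Capacity Expression at All Amplitudes}
For $\sigma_2<\infty$ and $\ell\ge0$, define
\begin{equation}
\Gamma(\ell)=\sup_T\big\{i(T;s_1)-i(T;s_2)-\ell\,\bbE[T]\big\},
\end{equation}
where $T$ ranges over bounded nonnegative random variables. This function does not depend on $n$ or $\sfR$.

\begin{theorem}\label{thm:uniform}
Fix $\sigma_2<\infty$. As $n\to\infty$, uniformly in $\sfR>0$,
\begin{equation}\label{eq:uniform}
C_s=S_n(\sfR)+\Gamma\left(\frac{(\sigma_2^2-\sigma_1^2)n^2}{\sfR^3}\right)+o(1).
\end{equation}
The function $\Gamma$ is continuous, convex and strictly positive, and it decreases from $\Gamma(0)=\log(\sigma_2/\sigma_1)$ to $0$.
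\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:uniform}.
\end{IEEEproof}

As $\sfR/n^{2/3}$ goes from $0$ to $\infty$, the loss of the outer sphere therefore rises from zero to the full secrecy-capacity of one unconstrained real dimension.

\section{Beyond the Threshold}
Above the scale $n^{2/3}$, the optimal input $\bfX^\star$ spreads over a boundary layer of depth of order $\sfR/n^{2/3}$. The limiting shape of the layer does not depend on the noise variances. Let $-a=-2.338\ldots$ be the largest zero of the Airy function $\Ai$.

\begin{theorem}\label{thm:airy}
Fix $\sigma_2<\infty$, and let $n\to\infty$ with $\sfR/n^{2/3}\to\infty$. Then
\begin{equation}\label{eq:airy}
C_s=G_n(\sfR)-\big(2^{1/3}a+o(1)\big)\frac{(\sigma_2^2-\sigma_1^2)n^{4/3}}{\sfR^2}.
\end{equation}
Moreover, $(n^2/2)^{1/3}(1-\|\bfX^\star\|/\sfR)$ converges in distribution to the law with density $\Ai(t-a)^2/\Ai'(-a)^2$ on $t\ge0$.
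\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:airy}.
\end{IEEEproof}

The constant in \eqref{eq:airy} is the one suggested by \cite{Bickel} if $\sfR\to\infty$ is taken before $n\to\infty$. The theorem shows that it remains valid down to the threshold. Since the limit law has no atoms, the largest probability of a single shell tends to zero in this regime.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Radial Representation}
The channel is degraded, so $F$ is concave in the input law. It is also rotation invariant. Replacing $\bfX$ by $\rho\bfU$, with $\rho=\|\bfX\|$, therefore cannot decrease it. We consider only such inputs and write $F(\rho)$ for their secrecy rate. By the chain rule,
\begin{equation}\label{eq:chain}
F(\rho)=I(\rho;\bfY_1)-I(\rho;\bfY_2)+\bbE[S_n(\rho)].
\end{equation}
The next three lemmas control the terms of \eqref{eq:chain}. Their proofs are in the Appendix.

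\begin{lemma}\label{lem:sphere}
The function $\Delta_n=G_n-S_n$ satisfies
\begin{align}
0\le\Delta_n(r)&\le\min\{L,\ r/\sigma_1,\ r^2/(2ns_1)\},\\
|\Delta_n'(r)|&\le\min\{1/r,\ 1/\sigma_1\}.
\end{align}
\end{lemma}

The norm of the output is a sufficient statistic for $\rho$. Let $g_{u,s}$ and $\mu_s(u)$ be the density and the mean of $Q=\|u\bfe_1+\sqrt s\bfZ\|$, and put
\begin{equation}
\kappa_s(u)=\max\{0,1-\sqrt{ns}/u\}.
\end{equation}

\begin{lemma}\label{lem:radial}
We have $\mathrm{Var}(Q)\le s$. For distinct $u>0$ and $v\ge0$, and for $0<\eta<1$,
\begin{gather}
\kappa_s(u)\le\frac{\mu_s(u)-\mu_s(v)}{u-v}\le1,\label{eq:chord}\\
\sfD(g_{u,s}\|g_{v,s})\le\frac{(u-v)^2}{2s},\quad
\int\frac{g_{u,s}^2}{g_{v,s}}\le\rme^{\frac{(u-v)^2}{s}},\label{eq:dpi}\\
\log\int g_{u,s}^{1-\eta}g_{v,s}^{\eta}\le-\eta(1-\eta)\kappa_s(u)^2\frac{(u-v)^2}{2s}.\label{eq:renyi}
\end{gather}
If $\rho$ is bounded and $\rho\ge r>0$, then
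\begin{equation}\label{eq:sandwich}
i(\kappa_s(r)\rho;s)\le I(\rho;\rho\bfU+\sqrt s\bfZ)\le i(\rho;s).
\end{equation}
The right inequality holds for every bounded $\rho\ge0$.
\end{lemma}

There is no additive error in \eqref{eq:sandwich}, so it can be used on exponentially small quantities. The last lemma is a Lagrangian form of the low-intensity converse for the optical intensity channel; compare \cite{LMW,Li}.

\begin{lemma}\label{lem:optical}
If $T\ge0$ is bounded and $\beta\sigma_1\ge1$, then
\begin{equation}
i(T;s_1)-\beta\,\bbE[T]\le3\exp(-2s_1\beta^2).
\end{equation}
\end{lemma}

By \eqref{eq:lambda}, $G_n'(r)/r$ is decreasing and $r^3G_n'(r)$ is increasing. Hence, for $0<r\le\sfR$,
\begin{equation}\label{eq:G}
G_n(\sfR)-G_n(r)\ge\frac\lambda2(\sfR-r),\quad
0\le G_n'(r)\le\frac{\sfR^3}{r^3}\lambda.
\end{equation}

\subsection{The Upper Bound}
Let $\sigma_1\lambda\ge4$ and $T=\sfR-\rho$. Lemma~\ref{lem:sphere} and \eqref{eq:G} give $S_n(\sfR)-S_n(\rho)\ge\lambda T/4$. By \eqref{eq:chain} and \eqref{eq:sandwich},
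\begin{equation}
F(\rho)-S_n(\sfR)\le i(T;s_1)-\frac\lambda4\bbE[T].
\end{equation}
Lemma~\ref{lem:optical} with $\beta=\lambda/4$ proves \eqref{eq:upper}.

\subsection{A Quantitative KKT Condition}
We turn to \eqref{eq:lower}. The letter $c$ denotes positive constants that depend only on $\sigma_1,\sigma_*$ and may change between occurrences. Let $\rho$ take at most $K$ values $r_j\in[0,\sfR]$, with probabilities $\rme^{-w_j}>0$, and suppose that $F(\rho)\ge C_{s,K}-1$. It suffices to improve every such $\rho$ by the right side of \eqref{eq:lower}.

Put $\bar g_k=\sum_j\rme^{-w_j}g_{r_j,s_k}$ and $d_k(u)=\sfD(g_{u,s_k}\|\bar g_k)$, and let
\begin{equation}
\Xi(u)=d_1(u)-d_2(u)+S_n(u),\quad
\chi(u)=\int\frac{g_{u,s_1}^2}{\bar g_1}.
\end{equation}
Let $\rho_\epsilon$ have law $(1-\epsilon)P_\rho+\epsilon\delta_u$. Its mutual information with output $k$ equals
\begin{equation*}
(1-\epsilon)I(\rho;\bfY_k)+\epsilon d_k(u)
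-\sfD\big((1-\epsilon)\bar g_k+\epsilon g_{u,s_k}\|\bar g_k\big).
\end{equation*}
This is the standard identity behind the KKT conditions; see, e.g., \cite[Lemma~1]{LXX}. The last divergence is nonnegative for $k=2$. For $k=1$ it is at most the $\chi^2$-divergence, and so at most $\epsilon^2\chi(u)$. Therefore
\begin{equation}
F(\rho_\epsilon)-F(\rho)\ge\epsilon\big(\Xi(u)-F(\rho)\big)-\epsilon^2\chi(u).
\end{equation}
Since $\chi(u)\ge1$, we may take $\epsilon=1/(2\chi(u))$. For $u\in[0,\sfR]$ this gives
\begin{equation}\label{eq:gain}
\Xi(u)\ge F(\rho)+1\ \Longrightarrow\ C_s\ge F(\rho)+\frac1{4\chi(u)}.
\end{equation}

We now bound $\Xi$ and $\chi$ through a lower envelope of parabolas. Fix $\eta\in(0,1)$ so small that
\begin{equation}
\alpha=\frac{(1-\eta)^3}{2s_1}>\alpha_*=\frac1{2\sigma_*^2},
\end{equation}
and put $B=\sigma_1/\eta$. Define
\begin{equation}
m(u)=\min_j\{w_j+\alpha(u-r_j)^2\},
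\end{equation}
and let $j(u)$ be a minimizing index. For $u\ge B\sqrt n$ we have $\kappa_{s_1}(u)\ge1-\eta$. Jensen's inequality, subadditivity of $x^\eta$, and \eqref{eq:renyi} then give
\begin{align}
-d_1(u)&\le\frac1\eta\log\sum_j\rme^{-\eta w_j}\int g_{u,s_1}^{1-\eta}g_{r_j,s_1}^\eta\notag\\
&\le-m(u)+\frac{\log K}{\eta}.
\end{align}
In the other direction, $\bar g_k\ge\rme^{-w_j}g_{r_j,s_k}$ and \eqref{eq:dpi} give, for every $j$,
\begin{align}
d_2(u)&\le w_j+\alpha_*(u-r_j)^2,\\
\log\chi(u)&\le w_j+(u-r_j)^2/s_1.
\end{align}
Choosing $j=j(u)$, we obtain for $u\ge B\sqrt n$
\begin{align}
\Xi(u)&\ge S_n(u)+(\alpha-\alpha_*)(u-r_{j(u)})^2-cK,\label{eq:Xi}\\
\log\chi(u)&\le c\,m(u).\label{eq:chi}
\end{align}

\subsection{Locating a New Shell}
It remains to find a radius $u$ that is far from $r_{j(u)}$, while $m(u)$ is not too large and $S_n(u)$ is not too small. We take $A\ge4B$, so that $B\sqrt n\le\sfR/4$.

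First we choose a starting point. Label the radii so that $j=1$ maximizes $S_n(r_j)-w_j$. The maximum is at least the average under $P_\rho$, and $F(\rho)\le H(\rho)+\bbE[S_n(\rho)]$ by \eqref{eq:chain}. Thus
\begin{align}
S_n(r_1)-w_1&\ge\bbE[S_n(\rho)]-H(\rho)\notag\\
&\ge F(\rho)-2\log K.\label{eq:start}
\end{align}
Also $F(\rho)\ge S_n(r)-1$ for every $r\le\sfR$. The choice $r=r_1$ shows that $w_1\le1+2\log K$.

Put $u_0=\max\{r_1,B\sqrt n\}$. If $r_1<B\sqrt n$, then the choice $r=2B\sqrt n$, Lemma~\ref{lem:sphere} and \eqref{eq:lambda} give
\begin{align}
1+2\log K&\ge S_n(2B\sqrt n)-S_n(r_1)\notag\\
&\ge G_n(2B\sqrt n)-G_n(B\sqrt n)-c\sqrt n\notag\\
&\ge n/c-c.
\end{align}
In that case $n\le cK$. So $(u_0-r_1)^2\le cK$ in all cases. Since $S_n'\ge-1/\sigma_1$, it follows from \eqref{eq:start} that
\begin{equation}\label{eq:u0}
m(u_0)\le cK,\qquad S_n(u_0)\ge F(\rho)-cK.
\end{equation}

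Next let $b=c_0K(1+\lambda)$, where $c_0\ge1$ is chosen below. The constants $c$ do not depend on $c_0$. For $0\le l\le K$, define
\begin{equation}
u_l=\begin{cases}u_0-2lb,&u_0\ge\sfR/2,\\ u_0+2lb,&u_0<\sfR/2.\end{cases}
\end{equation}
If $A\ge8c_0$, then $2Kb\le\sfR/4$, and all these points lie in $[B\sqrt n,\sfR]$. In the first case they lie in $[\sfR/4,\sfR]$, where $S_n'\le64\lambda+1/\sigma_1$ by \eqref{eq:G} and Lemma~\ref{lem:sphere}. In the second case we use $S_n'\ge-1/\sigma_1$. Either way,
\begin{equation}\label{eq:walkcost}
S_n(u_l)\ge F(\rho)-cK-cKb(1+\lambda).
\end{equation}

Each $r_j$ is at distance less than $b$ from at most one of the $K+1$ points $u_l$. Hence there is a first index $l$ with $|u_l-r_{j(u_l)}|\ge b$. Call this point $u$. For each earlier index $k$ we have $|u_{k+1}-r_{j(u_k)}|\le3b$, and so $m(u_{k+1})\le m(u_k)+9\alpha b^2$. With \eqref{eq:u0}, this gives
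\begin{equation}\label{eq:mu}
m(u)\le cK+9\alpha Kb^2.
\end{equation}
By \eqref{eq:Xi} and \eqref{eq:walkcost},
\begin{equation}
\Xi(u)-F(\rho)\ge(\alpha-\alpha_*)b^2-cK-cKb(1+\lambda).
\end{equation}
The right side is at least $1$ for a large enough $c_0=c_0(\sigma_1,\sigma_*)$. Now \eqref{eq:gain}, \eqref{eq:chi} and \eqref{eq:mu} yield
\begin{equation}
C_s-F(\rho)\ge\tfrac14\exp\big(-c\,c_0^2K^3(1+\lambda)^2\big).
\end{equation}
This proves \eqref{eq:lower} after enlarging $A$, and completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:threshold}}
By \eqref{eq:lambda}, $\lambda$ is within constant factors, depending only on $\sigma_1$ and $\sigma_*$, of
\begin{equation}
\min\{\sfR,\ n/\sfR,\ n^2\sigma_2^2/\sfR^3\}.
\end{equation}
Suppose that $\sfR/\tilde\sfR_n\to0$. Along a subsequence on which $\sfR\to\infty$, we have $\lambda\to\infty$, and \eqref{eq:upper} applies. Along a subsequence on which $\sfR$ is bounded, $C_s-S_n(\sfR)\le\Delta_n(\sfR)\to0$ by Lemma~\ref{lem:sphere}. Hence $C_s-S_n(\sfR)\to0$, which implies $C_s-C_{s,K}\to0$.

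If $\sfR/\tilde\sfR_n\not\to0$, then along some subsequence $\lambda$ is bounded and $\sfR/\sqrt n\to\infty$. On that subsequence \eqref{eq:lower} eventually applies and keeps $C_s-C_{s,K}$ away from zero.

\section{Proof of Theorem~\ref{thm:exponent}}\label{sec:exponent}
We begin with two estimates that are also used in the next section. Let $C'$ be the supremum of $F(\rho)$ over $\rho\in[\sfR/2,\sfR]$. For a general $\rho$, let $V$ be the indicator of $\{\rho<\sfR/2\}$ and $p=\bbE[V]$. The chain rule gives
\begin{align}
F(\rho)&\le H(V)+(1-p)C'+pG_n(\sfR/2)\notag\\
&\le\log\big(\rme^{C'}+\rme^{G_n(\sfR/2)}\big).
\end{align}
Since $C'\ge S_n(\sfR)$, we conclude from \eqref{eq:G} that
\begin{equation}\label{eq:outer}
C_s\le C'+\exp\big(\Delta_n(\sfR)-\lambda\sfR/4\big).
\end{equation}
Second, if $\sfR/\sqrt n\to\infty$, then \eqref{eq:lambda}, \eqref{eq:G} and Lemma~\ref{lem:sphere} give, uniformly in $r\in[\sfR/2,\sfR]$,
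\begin{equation}\label{eq:slope}
(1-o(1))\lambda-\frac2\sfR\le S_n'(r)\le\frac{\sfR^3}{r^3}\lambda+\frac2\sfR.
\end{equation}

Under the hypotheses of the theorem, $\lambda\to\infty$ and $\lambda/\sfR\le n/\sfR^2\to0$. Also, $\theta$ is bounded away from zero, and the right side of \eqref{eq:exponent} is asymptotic to $2s_1\lambda^2/\theta^2$.

\emph{Upper bound on the loss.} Let $\rho\in[\sfR/2,\sfR]$, $T=\sfR-\rho$ and $\kappa=\kappa_{s_2}(\sfR/2)$. By \eqref{eq:sandwich} and \eqref{eq:snr},
\begin{equation}
I(\rho;\bfY_1)-I(\rho;\bfY_2)\le\theta'\,i(T;s_1),
\end{equation}
where $\theta'=1-\kappa^2s_1/s_2$, and $\theta'=1$ if $\sigma_2=\infty$. Note that $0\le\theta'-\theta\le4\sigma_1\sqrt n/\sfR\to0$. Hence \eqref{eq:chain}, \eqref{eq:slope} and Lemma~\ref{lem:optical} with $\beta=(1-o(1))\lambda/\theta$ give
\begin{equation}
C'-S_n(\sfR)\le3\exp\big(-(2-o(1))s_1\lambda^2/\theta^2\big).
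\end{equation}
The last term of \eqref{eq:outer} is at most $\exp(-\sfR(\lambda/4-1/\sigma_1))$. It is negligible because $\sfR/\lambda\to\infty$.

\emph{Lower bound on the loss.} Fix $\delta>0$ and put
\begin{equation}
t=\frac{2(1+\delta)s_1\lambda}{\theta},\quad
x=\frac{\kappa_{s_1}(\sfR/2)\,t}{\sigma_1},\quad p=\rme^{-x^2/2}.
\end{equation}
Let $T$ equal $t$ with probability $p$, and $0$ otherwise. Since $t=o(\sfR)$, we may take $\rho=\sfR-T$. Apply \eqref{eq:sandwich}, and keep only the divergence that corresponds to the symbol $t$:
\begin{align}
I(\rho;\bfY_1)&\ge-p\,\bbE\log\big(p+\rme^{-x^2/2-xZ}\big)\notag\\
&\ge p\,(x^2/2-x-\log2).
\end{align}
Moreover, $I(\rho;\bfY_2)\le i(T;s_2)\le pt^2/(2s_2)$, and $x\sim t/\sigma_1$. By \eqref{eq:chain} and \eqref{eq:slope},
\begin{align}
F(\rho)-S_n(\sfR)&\ge p\Big(\frac{\theta t^2}{2s_1}-\lambda t-o(\lambda t)\Big)\notag\\
&=p\lambda t\,(\delta-o(1)).
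\end{align}
This is at least $p$ for large $n$, and $\log(1/p)\sim2(1+\delta)^2s_1\lambda^2/\theta^2$. Letting $\delta\downarrow0$ finishes the proof.

\section{Proof of Theorem~\ref{thm:uniform}}\label{sec:uniform}
By de Bruijn's identity \cite{Stam},
\begin{equation}
i(T;s_1)-i(T;s_2)=L-\frac12\int_{s_1}^{s_2}J(T+\sqrt sZ)\,\rmd s.
\end{equation}
Thus $0\le\Gamma\le L$. Dilating a bounded $T\ge0$ of finite Fisher information makes $J(T+\sqrt sZ)\le J(T)$ arbitrarily small, so $\Gamma(0)=L$. As a finite supremum of nonincreasing affine functions, $\Gamma$ is convex, nonincreasing and lower semicontinuous. It is therefore continuous on $[0,\infty)$. By Lemma~\ref{lem:optical}, it tends to $0$ at infinity.

Put $\ell=(s_2-s_1)n^2/\sfR^3$. By passing to subsequences, it suffices to prove \eqref{eq:uniform} when $\ell\to\ell_0\in[0,\infty]$. The case $\ell_0=\infty$ follows from Corollary~\ref{cor:threshold}.

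Suppose that $\ell_0<\infty$. Then $\sfR/\sqrt n\to\infty$ and $\lambda\to\ell_0$. For $\rho=\sfR-T\in[\sfR/2,\sfR]$, \eqref{eq:sandwich} and \eqref{eq:snr} give
\begin{equation}
0\le i(T;s_k)-I(\rho;\bfY_k)\le-\log\kappa_{s_k}(\sfR/2)\to0.
\end{equation}
Hence, uniformly over such $\rho$,
\begin{equation}\label{eq:reduce}
F(\rho)=i(T;s_1)-i(T;s_2)+\bbE[S_n(\sfR-T)]+o(1).
\end{equation}
For each fixed bounded $T\ge0$, \eqref{eq:slope} shows that $S_n(\sfR)-\bbE[S_n(\sfR-T)]\to\ell_0\bbE[T]$. Therefore
\begin{equation}
\liminf_{n\to\infty}\big(C_s-S_n(\sfR)\big)\ge\Gamma(\ell_0).
\end{equation}
If $\ell_0=0$, the matching bound is $C_s-S_n(\sfR)\le\Delta_n(\sfR)\le L$. If $\ell_0>0$, then \eqref{eq:reduce} and \eqref{eq:slope} give
\begin{equation}
C'-S_n(\sfR)\le\Gamma(\ell_0-o(1))+o(1),
\end{equation}
and the last term of \eqref{eq:outer} is at most $\rme^{L-\lambda\sfR/4}\to0$. This proves \eqref{eq:uniform}.

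Finally, choose $\sfR$ so that $\ell$ equals a given positive constant. Then \eqref{eq:uniform} and \eqref{eq:lower} with $K=1$ show that $\Gamma(\ell)\ge\exp(-A(1+\ell^2))>0$.

\section{Proof of Theorem~\ref{thm:airy}}\label{sec:airy}
Let $\omega=(2/n^2)^{1/3}\sfR$, which tends to infinity, and let $\sfR_s=\sqrt{\sfR^2+ns}$. Define $a_n\ge0$ by
\begin{equation}
G_n(\sfR)-C_s=2a_n(s_2-s_1)/\omega^2.
\end{equation}
Then \eqref{eq:airy} says that $a_n\to a$. De Bruijn's identity gives
\begin{equation}\label{eq:deb}
G_n(\sfR)-F(\bfX)=\frac12\int_{s_1}^{s_2}\Big(J(\bfX+\sqrt s\bfZ)-\frac{n^2}{\sfR_s^2}\Big)\rmd s.
\end{equation}

\emph{Achievability.} Let the density of $\bfX$ be the square of the normalized first Dirichlet eigenfunction of the ball of radius $\sfR$. Then $J(\bfX)=4j^2/\sfR^2$, where $j$ is the first positive zero of the Bessel function of the first kind of order $\nu=n/2-1$. Stam's inequality \cite{Stam} reads
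\begin{equation}
\frac1{J(\bfX+\sqrt s\bfZ)}\ge\frac1{J(\bfX)}+\frac sn.
\end{equation}
By \eqref{eq:deb}, it implies $C_s\ge G_n(\sfR')$ with $\sfR'=n\sfR/(2j)$. The expansion $j=\nu+a(\nu/2)^{1/3}+O(\nu^{-1/3})$ \cite[\S10.21(vii)]{DLMF} gives $\sfR-\sfR'\sim a\omega$. On $[\sfR',\sfR]$ we have $G_n'\sim2(s_2-s_1)/\omega^3$. Hence $\limsup a_n\le a$.

\emph{Converse.} Let $\rho=\|\bfX^\star\|$. By \eqref{eq:deb}, there is an $s\in[s_1,s_2]$, depending on $n$, for which $\bfY=\rho\bfU+\sqrt s\bfZ$ satisfies
\begin{equation}\label{eq:goods}
J(\bfY)-n^2/\sfR_s^2\le4a_n/\omega^2.
\end{equation}
Let $g$ be the density of $Q=\|\bfY\|$. For $n\ge4$, an integration by parts gives
\begin{align}
J(\bfY)&=\bbE\Big[\Big(\frac{g'(Q)}{g(Q)}-\frac{n-1}{Q}\Big)^2\Big]\notag\\
&=J(Q)+(n-1)(n-3)\,\bbE[Q^{-2}].\label{eq:hardy}
\end{align}
Put $\tau_n=(\sfR_s-Q)/\omega$. Since $\mu_s(\rho)\le\sfR_s$ and $\mathrm{Var}(Q|\rho)\le s$,
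\begin{equation}\label{eq:neg}
\bbE[\tau_n]\ge0,\qquad\bbE[\max\{0,-\tau_n\}]\le\sigma_2/\omega\to0.
\end{equation}
Convexity gives $Q^{-2}\ge\sfR_s^{-2}+2\omega\tau_n\sfR_s^{-3}$. We also have $J(Q)=J(\tau_n)/\omega^2$, $n^2\omega^3/\sfR_s^3\to2$ and $n\omega^2/\sfR^2\to0$. So \eqref{eq:goods} and \eqref{eq:hardy} yield
\begin{equation}\label{eq:energy}
\tfrac14J(\tau_n)+(1-o(1))\,\bbE[\tau_n]\le a_n+o(1).
\end{equation}

Let $\psi_n$ be the square root of the density of $\tau_n$, so that $J(\tau_n)=4\int(\psi_n')^2$. By \eqref{eq:neg} and \eqref{eq:energy}, the sequence $\psi_n$ is bounded in $H^1(\bbR)$, and $\int|t|\psi_n^2$ is bounded. Every subsequence therefore has a further subsequence along which $a_n$ converges and $\psi_n\to\psi$, strongly in $L^2$ and weakly in $H^1$. The limit has unit $L^2$ norm and vanishes on $(-\infty,0]$, by \eqref{eq:neg}. Lower semicontinuity gives
\begin{equation}
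\int_0^\infty\big(\psi'(t)^2+t\psi(t)^2\big)\,\rmd t\le\lim a_n\le a.
\end{equation}
The operator $-\rmd^2/\rmd t^2+t$ on $(0,\infty)$, with a Dirichlet condition at $0$, has the simple lowest eigenvalue $a$. Its normalized eigenfunction is $\Ai(t-a)/\Ai'(-a)$. Thus $\psi$ is this function. It follows that $a_n\to a$ and that $\tau_n$ has the stated limit law.

To pass from $Q$ to $\rho$, write
\begin{equation}
\omega\tau_n=\mu_s(\sfR)-\mu_s(\rho)+\big(\sfR_s-\mu_s(\sfR)\big)+\big(\mu_s(\rho)-Q\big).
\end{equation}
By the variance bound in Lemma~\ref{lem:radial}, each of the last two terms has $L^2$ norm at most $\sigma_2$. By \eqref{eq:chord}, $\mu_s(\sfR)-\mu_s(\rho)=(1-o(1))(\sfR-\rho)$, uniformly in $\rho$. Hence $(\sfR-\rho)/\omega$ has the same limit law as $\tau_n$.

\section{Conclusion}
For fixed noise variances, the single-sphere expression of \cite{FBD22} gives the secrecy-capacity up to a vanishing error exactly when $\sfR=o(n^{2/3})$. No fixed number of additional shells enlarges this range. At the scale $n^{2/3}$, the missing rate is the value of a scalar optical intensity wiretap problem, and above it the optimal input forms an Airy boundary layer. Two questions are left open. We have not shown that the factor $K^3$ in \eqref{eq:lower} is optimal. Also, our bounds are not uniform as $\sigma_2\downarrow\sigma_1$, so they do not cover the MMSE problem that arises in this limit.

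\appendix

\begin{proof}[Proof of Lemma~\ref{lem:sphere}]
Let $M(x)$ be the minimum mean squared error in estimating $\bfX=\sqrt x\,\bfU$ from $\bfY=\bfX+\bfZ$. The best linear estimator gives $M(x)\le nx/(n+x)$.

For a lower bound we use the van Trees argument on the sphere; compare \cite{Jupp}. Let $n\ge2$ and
\begin{equation}
\bfV=\bfZ-\langle\bfZ,\bfU\rangle\bfU-\frac{n-1}{\sqrt x}\,\bfU.
\end{equation}
The tangential gradient on the unit sphere satisfies $\int\nabla\varphi\,\rmd\mathbf u=(n-1)\int\mathbf u\,\varphi\,\rmd\mathbf u$. Apply this to the posterior density of $\bfU$, which is proportional to $\exp(\sqrt x\langle\mathbf u,\bfY\rangle)$. Since $\bfY$ and $\bfZ$ have the same component orthogonal to $\bfU$, we get $\bbE[\bfV|\bfY]=\mathbf 0$. Hence
\begin{equation}
\bbE\langle\bfX-\bbE[\bfX|\bfY],\bfV\rangle=\bbE\langle\bfX,\bfV\rangle=-(n-1),
\end{equation}
while $\bbE\|\bfV\|^2=n-1+(n-1)^2/x$. By the Cauchy--Schwarz inequality, $M(x)\ge(n-1)x/(n-1+x)$. This bound is trivial for $n=1$.

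The difference $\zeta(x)=nx/(n+x)-M(x)$ therefore satisfies
\begin{equation}
0\le\zeta(x)\le\frac{x}{n+x}\le\min\{1,\sqrt x,x/n\}.
\end{equation}
By the I-MMSE relationship,
\begin{equation}
\Delta_n(r)=\frac12\int_{r^2/s_2}^{r^2/s_1}\frac{\zeta(x)}{x}\,\rmd x,
\end{equation}
and so $r\Delta_n'(r)=\zeta(r^2/s_1)-\zeta(r^2/s_2)$. All the stated bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radial}]
The function $\mu_s$ is even, convex and $1$-Lipschitz. It satisfies $\mu_s(u)\ge u$ and $\mu_s(0)\le\sqrt{ns}$. The slope of its chord between $u$ and $v$ is nondecreasing in $v$, so it is at least $(\mu_s(u)-\mu_s(0))/u\ge\kappa_s(u)$. This proves \eqref{eq:chord}.

The variable $Q$ is a function of the first coordinate of $u\bfe_1+\sqrt s\bfZ$ and of the other coordinates, which are independent noise. Data processing from the scalar Gaussian channel gives \eqref{eq:dpi} and the right inequality in \eqref{eq:sandwich}.

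The remaining claims rest on a classical comparison \cite{CIS}. With $N=Q-\mu_s(u)$,
\begin{equation}\label{eq:convex}
\bbE[\Phi(N)]\le\bbE[\Phi(\sqrt sZ)]\quad\text{for all convex }\Phi.
\end{equation}
Indeed, $N$ is a centered $1$-Lipschitz function of an $n$-dimensional Brownian motion at time $s$. Its Doob martingale has quadratic variation at most $s$. By a time change, $N$ has the law of a real Brownian motion at a stopping time bounded by $s$. Optional stopping and Jensen's inequality give \eqref{eq:convex}. In particular, $\mathrm{Var}(Q)\le s$ and $\bbE[\rme^{zN}]\le\rme^{sz^2/2}$.

By H\"older's inequality, for every real $z$,
\begin{align}
&\int g_{u,s}^{1-\eta}g_{v,s}^\eta\notag\\
&\le\Big(\int g_{u,s}(q)\rme^{\eta zq}\rmd q\Big)^{1-\eta}
\Big(\int g_{v,s}(q)\rme^{-(1-\eta)zq}\rmd q\Big)^{\eta}\notag\\
&\le\exp\Big(\eta(1-\eta)\Big[z\big(\mu_s(u)-\mu_s(v)\big)+\frac{sz^2}2\Big]\Big).
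\end{align}
Minimizing over $z$ and using \eqref{eq:chord} proves \eqref{eq:renyi}.

It remains to prove the left inequality in \eqref{eq:sandwich}. Now let $Q=\|\rho\bfU+\sqrt s\bfZ\|$ and $V=\mu_s(\rho)$, and define
\begin{equation}
\Phi_v(z)=\log\int\exp\Big(\frac{(v'-v)z}{s}-\frac{(v'-v)^2}{2s}\Big)\rmd P_V(v').
\end{equation}
Replacing the posterior of $V$ given $Q$ by the posterior for the channel $V+\sqrt sZ$ gives a lower bound on mutual information. The function $\Phi_v$ is convex, so \eqref{eq:convex} applies conditionally on $\rho$. These two steps give
\begin{align}
I(\rho;Q)&\ge-\bbE[\Phi_V(Q-V)]\notag\\
&\ge-\bbE[\Phi_V(\sqrt sZ)]=i(V;s).
\end{align}
Finally, let $\kappa=\kappa_s(r)$ and $V_t=(1-t)\kappa\rho+tV$ for $t\in[0,1]$. Differentiating the entropy of $V_t+\sqrt sZ$ gives
\begin{equation}
\frac{\rmd}{\rmd t}i(V_t;s)=\frac1s\,\bbE\big[\mathrm{Cov}(V_t,V-\kappa\rho\,|\,V_t+\sqrt sZ)\big].
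\end{equation}
By \eqref{eq:chord}, both $V_t$ and $V-\kappa\rho$ are nondecreasing functions of $\rho$ on $[r,\infty)$. Their conditional covariance is therefore nonnegative, and $i(V;s)\ge i(\kappa\rho;s)$. This last step is an elementary case of the monotonicity of Gaussian mutual information under contractions \cite{AL}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:optical}]
By scaling, take $\sigma_1=1$. Let $\phi_t$ be the density of $t+Z$. Put $t_k=2\beta+k$ and
\begin{equation}
q=\phi_0+\sum_{k\ge0}\rme^{1/2-\beta t_k}\phi_{t_k}.
\end{equation}
For $0\le t\le2\beta$, keeping only $\phi_0$ gives $\int\phi_t\log(\phi_t/q)\le t^2/2\le\beta t$. For $t\in[t_k,t_k+1]$, keeping only the $k$th term of the sum bounds the same integral by $\beta t_k-\frac12+\frac12(t-t_k)^2\le\beta t$. The duality bound with output density $q/\int q$ now yields
\begin{equation*}
i(T;1)-\beta\,\bbE[T]\le\log\int q\le\frac{\rme^{1/2-2\beta^2}}{1-\rme^{-\beta}}\le3\rme^{-2\beta^2}.\qedhere
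\end{equation*}
\end{proof}

\begin{thebibliography}{99}

\bibitem{FBD22}
A.~Favano, L.~Barletta, and A.~Dytso, ``On the capacity achieving input of amplitude constrained vector Gaussian wiretap channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2022, arXiv:2202.00586.

\bibitem{FBD23}
A.~Favano, L.~Barletta, and A.~Dytso, ``Amplitude constrained vector Gaussian wiretap channel: Properties of the secrecy-capacity-achieving input distribution,'' \emph{Entropy}, vol.~25, no.~5, 2023, arXiv:2208.03384.

\bibitem{LXX}
G.~Liu, G.~Xu, and G.~Xu, ``When does a zero symbol improve secrecy? Optimal signaling for peak-constrained Gaussian wiretap channels,'' arXiv:2612.10847, 2026.

\bibitem{GSV}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp. 1261--1282, 2005.

\bibitem{Wyner}
A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, pp. 1355--1387, 1975.

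\bibitem{LH}
S.~Leung-Yan-Cheong and M.~Hellman, ``The Gaussian wire-tap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~4, pp. 451--456, 1978.

\bibitem{OEU}
O.~Ozel, E.~Ekrem, and S.~Ulukus, ``Gaussian wiretap channel with amplitude and variance constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~10, pp. 5553--5563, 2015.

\bibitem{DEPPS}
A.~Dytso, M.~Egan, S.~M. Perlaza, H.~V. Poor, and S.~Shamai, ``Optimal inputs for some classes of degraded wiretap channels,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2018.

\bibitem{DAPS}
A.~Dytso, M.~Al, H.~V. Poor, and S.~Shamai, ``On the capacity of the peak power constrained vector Gaussian channel: An estimation theoretic perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, pp. 3907--3921, 2019.

\bibitem{ML}
E.~MolavianJazi and J.~N. Laneman, ``A second-order achievable rate region for Gaussian multi-access channels via a central limit theorem for functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~12, 2015.

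\bibitem{BD26}
L.~Barletta and A.~Dytso, ``Support size of $\varepsilon$-capacity-achieving inputs for the amplitude-constrained AWGN channel,'' arXiv:2604.14915, 2026.

\bibitem{SR}
M.~Soltani and Z.~Rezki, ``Optical wiretap channel with input-dependent Gaussian noise under peak- and average-intensity constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~10, 2018.

\bibitem{LMW}
A.~Lapidoth, S.~M. Moser, and M.~A. Wigger, ``On the capacity of free-space optical intensity channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~10, 2009.

\bibitem{Li}
L.~Li, ``On the low-SNR asymptotic capacity of two types of optical wireless channels under average-intensity constraints,'' arXiv:2310.15756, 2023.

\bibitem{Bickel}
P.~J. Bickel, ``Minimax estimation of the mean of a normal distribution when the parameter space is restricted,'' \emph{Ann. Statist.}, vol.~9, no.~6, pp. 1301--1309, 1981.

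\bibitem{Stam}
A.~J. Stam, ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Inf. Control}, vol.~2, no.~2, pp. 101--112, 1959.

\bibitem{DLMF}
F.~W.~J. Olver \emph{et al.}, Eds., \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{Jupp}
P.~E. Jupp, ``A van Trees inequality for estimators on manifolds,'' \emph{J. Multivariate Anal.}, vol.~101, 2010.

\bibitem{CIS}
B.~S. Cirel'son, I.~A. Ibragimov, and V.~N. Sudakov, ``Norms of Gaussian sample functions,'' in \emph{Proc. Third Japan--USSR Symp. Probability Theory}, Lecture Notes in Math., vol.~550. Springer, 1976, pp. 20--41.

\bibitem{AL}
G.~Aishwarya and D.~Li, ``The Kneser--Poulsen phenomena for entropy,'' \emph{Int. Math. Res. Not.}, 2025.

\end{thebibliography}
\end{document}
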